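\documentclass[10pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}_{\mathrm{div}}}
\newcommand{\V}{\mathbb{V}_{\mathrm{div}}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\dl}[1]{\,\frac{d#1}{#1}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[Sharp modulus of continuity of the value function]{Sharp modulus of continuity of the value function for optimal control of the local Cahn-Hilliard-Navier-Stokes system}
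\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how weak a norm can be used to measure the initial state in the distributed control of the local Cahn-Hilliard-Navier-Stokes system. The setting is a smooth bounded planar domain with no-slip walls, a regular potential of polynomial growth, unit coefficients, an order parameter of mean zero, and controls bounded in $L^2$. For costs that are Lipschitz on bounded subsets of the energy space $H^1\times L^2$, the value function at any time before the terminal one is Lipschitz on such sets in the dual norm of order $(-s_1,-s_2)$ whenever $s_1<3$ and $s_2<2$. For a standard quadratic cost, this fails on every open set as soon as $s_1\ge3$ or $s_2\ge2$. For that cost we also determine the loss at the endpoint. On a ball of radius $K$ in the velocity, the modulus of continuity is $r\exp\big((K+o(1))\sqrt{\log(1/r)/(32\pi)}\big)$ in the velocity, and the same expression with $64\pi$ in the order parameter. The constants do not depend on the domain, the potential, the horizon or the control bound. They are attained by a cascade of eddies at one point of the wall.
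\end{abstract}
\keywords{Cahn-Hilliard equation, Navier-Stokes equation, Optimal control, Value function, Negative Sobolev norms, Sharp constants}
\subjclass{35B30, 35Q35, 49L20, 49N60, 76D55, 76T99}
\maketitle

\section{Introduction}
Two incompressible viscous fluids of equal density, separated by a thin diffuse layer, are commonly described by model H \cite{HH}. It couples the Navier-Stokes equations for the velocity $u$ to a convective Cahn-Hilliard equation for the order parameter $\varphi$. Let $\Omega\subset\R^2$ be a bounded domain with smooth boundary. With the viscosity, the mobility and the capillary coefficient equal to one, the local Cahn-Hilliard-Navier-Stokes (CHNS) system reads
\begin{align}
\varphi_t+u\cdot\nabla\varphi&=\Delta\mu,\qquad \mu=-\Delta\varphi+f(\varphi), &&\text{in }\Omega\times(\tau,T),\label{sys1}\\
u_t-\Delta u+(u\cdot\nabla)u+\nabla\Pi&=\mu\nabla\varphi+U,\qquad \dv u=0, &&\text{in }\Omega\times(\tau,T),\\
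u=0,\qquad \partial_{\mathbf n}\varphi&=\partial_{\mathbf n}\mu=0, &&\text{on }\partial\Omega\times(\tau,T),\\
(\varphi,u)(\tau)&=(\rho,v), &&\text{in }\Omega.\label{sys2}
\end{align}
Here $\Pi$ is the pressure, $f$ is the derivative of a regular potential, and the force $U$ is the control. The system is well posed in the energy space $H^1\times L^2$ \cite{Boyer,GG}. The value function $\Val(\tau,\rho,v)$ is the infimum of a given cost over all admissible controls.

Dynamic programming for such systems depends on the continuity of $\Val$ in norms weaker than the energy norm. Comparison proofs for the Hamilton-Jacobi-Bellman (HJB) equation double the variables in a weak norm \cite{CL}. Moreover, a Lipschitz bound in a weak norm controls the gradient of $\Val$ in a strong norm, and this gives a meaning to the unbounded terms of the equation. For the planar Navier-Stokes equations, Sritharan \cite{Sri} and Gozzi, Sritharan and \'Swi\k{e}ch \cite{GSS} work with the dual norm of order $-1$. The recent verification theorem of Gautam and Mohan \cite{GM} for damped flows uses the same norm. Dharmatti and Perisetti \cite{DP} developed the dynamic programming approach for \eqref{sys1}--\eqref{sys2}. Their continuous dependence estimate and their modulus for $\Val$ \cite[Theorems 2.11 and 3.6]{DP} are of order $(0,-1)$, that is, of order $0$ in $\rho$ and $-1$ in $v$. Giorgini, Miranville and Temam \cite[Remarks 3.2 and 3.3]{GMT} obtain Lipschitz dependence of weak solutions at order $(-1,-1)$ for constant viscosity, and they also treat the logarithmic potential. We know of no earlier result for this system that goes below these orders, or that shows where one has to stop.

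Here we locate the limit. We assume that $f$ has polynomial growth, that $\rho$ has mean zero, that $\|U(t)\|_{L^2}\le R$ and that $\tau<T$. Let $A$ be the Stokes operator and $B$ the Neumann Laplacian. If the costs are Lipschitz on bounded subsets of the energy space, then on such sets $\Val(\tau,\cdot)$ is Lipschitz for
\begin{equation}\label{weaknorm}
\|B^{-s_1/2}\rho\|_{L^2}+\|A^{-s_2/2}v\|_{L^2}\qquad(s_1,s_2\ge0)
\end{equation}
whenever $s_1<3$ and $s_2<2$ (Theorem \ref{upper}). For the quadratic cost of \cite[Example 4.1]{DP}, it is Lipschitz on no open set if $s_1\ge3$ or $s_2\ge2$ (Corollary \ref{threshold}).

Our main result is the size of this failure. Consider any product of a ball in $H^1$ and a ball of radius $K$ in $L^2$. Let $\omega_v$ and $\omega_\rho$ be the moduli of continuity of $\Val(\tau,\cdot)$ on this set in the two variables, measured by $\|A^{-1}v\|_{L^2}$ and $\|B^{-3/2}\rho\|_{L^2}$. For the quadratic cost we prove that, as $r\to0$,
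\begin{equation}\label{main}
\omega_v(r)=r\exp\Big((K+o(1))\sqrt{\frac{\log(1/r)}{32\pi}}\Big),\qquad
\omega_\rho(r)=r\exp\Big((K+o(1))\sqrt{\frac{\log(1/r)}{64\pi}}\Big)
\end{equation}
(Theorem \ref{lower}). The upper bounds hold for all the Lipschitz costs above. The loss exceeds every power of $\log(1/r)$. Note that $\omega_\rho$ is governed by the radius of the \emph{velocity} ball, so the second formula is an effect of the coupling.

The mechanism is the following. The sensitivity of the cost to a small concentrated stress is the strain of the adjoint velocity. At each point, this strain approximately solves a linear ordinary differential equation in the variable $\log(1/t)$. An eddy of suitable shape and of small $L^2$ norm $a$ multiplies the strain by $1+ca$. Hence $n$ nested eddies of norm $K/\sqrt n$ multiply it by about $e^{cK\sqrt n}$. The best rate is reached at the no-slip wall, where we compute it exactly. In the interior it is at most half as large. A disturbance of the order parameter acts through its capillary stress. Its wavelength is $r^{1/4}$ rather than $r^{1/2}$, so only half of the scales can amplify it, and $32\pi$ becomes $64\pi$.

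Several ingredients have well-known antecedents. The square root of a logarithm comes from a sum over scales, as in the inequality of Brezis and Gallou\"et \cite{BG} and in the work of Chemin and Lerner \cite{CLe} on particle trajectories. Spreading a norm evenly over logarithmic scales is the idea of Moser's test functions \cite{Moser}. Reducing a velocity gradient at a wall to one scalar that accumulates over scales recalls Kiselev and \v Sver\'ak \cite{KS}. The half-plane computation uses Ukai's transformation \cite{Ukai}, and the passage to the half-plane is an instance of Mosco convergence \cite{Mosco}.

Section \ref{sec:setting} fixes the notation, recalls the well-posedness theory and studies the Stokes semigroup at small scales. In Section \ref{sec:adjoint} we introduce the control problem and derive the differential equation for the adjoint strain. The upper bounds are proved in Section \ref{sec:upper}, and Section \ref{sec:lower} constructs the cascade that attains them.

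\section{Mathematical setting}\label{sec:setting}
We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $\|\cdot\|=\|\cdot\|_2$, and $(\cdot,\cdot)$ for the $L^2$ product. The symbol $[\,\cdot\,]$ is the H\"older seminorm of exponent $1/4$ on $\overline\Omega$. Matrices carry the Frobenius product $E:E'$, and $\mathcal S$ is the space of symmetric traceless $2\times2$ matrices. We also put $\Ll^q=L^q((0,T),dt/t)$.

Let $\G$ and $\V$ be the closures in $L^2$ and $H^1$ of the smooth, compactly supported, solenoidal fields. Let $\Pp$ be the orthogonal projection onto $\G$, and let $A=-\Pp\Delta$ with $D(A)=H^2\cap\V$. Let $B$ be the operator $-\Delta$ with Neumann conditions, acting on functions of mean zero. The state space is
\[
\X=D(B^{1/2})\times\G,\qquad \|(\rho,v)\|_\X=\|\nabla\rho\|+\|v\|.
\]
We freely use the embeddings $D(A^{1/4})\subset L^4$, $D(B^{1/4})\subset L^4$ and $D(B^{3/4})\subset W^{1,4}$. We also use the spectral bound $\|A^\theta e^{-tA}\|\le Ct^{-\theta}$ for $\theta\ge0$, and its analogue for $B^2$. As in \cite{DP}, we assume the following.
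\begin{itemize}
\item[(\textbf{A1})] $f\in C^2(\R)$, $\liminf_{|s|\to\infty}f'(s)>0$, and $f''$ has at most polynomial growth.
\end{itemize}
A control is admissible if it is measurable with values in $\G$ and $\|U(t)\|\le R$ almost everywhere. Here $R\ge0$ is fixed. With initial time $0$, the system \eqref{sys1}--\eqref{sys2} becomes
\begin{equation}\label{abstract}
\varphi_t+B^2\varphi=-u\cdot\nabla\varphi+\Delta f(\varphi),\qquad
u_t+Au=-\Pp\dv(u\otimes u+\nabla\varphi\otimes\nabla\varphi)+U,
\end{equation}
where $\Delta f(\varphi)$ denotes the functional $\chi\mapsto-(f(\varphi),B\chi)$.

We fix $(\rho_0,v_0)\in\X$ and $K_1,K>0$, and set
\begin{equation}\label{ball}
\B=\{(\rho,v)\in\X:\ \|\nabla(\rho-\rho_0)\|\le K_1,\ \|v-v_0\|\le K\}.
\end{equation}
Constants $C$ may depend on $\Omega,f,T,R$ and $\B$. They never depend on the control or on the choice of data in $\B$.

\begin{theorem}[\cite{Boyer,GG}; see also {\cite[Section 2]{DP}}]\label{known}
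For $(\rho,v)\in\B$ and admissible $U$, the system \eqref{abstract} has a unique weak solution $X=(\varphi,u)\in C([0,T];\X)$, and
\begin{equation}\label{energy}
\sup_{[0,T]}\|X\|_\X^2+\int_0^T\big(\|B^{3/2}\varphi\|^2+\|\nabla u\|^2+\|B^{-1/2}\varphi_t\|^2+\|A^{-1/2}u_t\|^2\big)\,dt\le C.
\end{equation}
Two such solutions with the same control satisfy, for $0\le s\le t\le T$,
\begin{equation}\label{lip}
\|(X_1-X_2)(t)\|_\X^2+\int_s^t\|\nabla(u_1-u_2)\|^2\le C\|(X_1-X_2)(s)\|_\X^2.
\end{equation}
\end{theorem}

The constants are uniform in the control for two reasons. The control enters the energy identity only through $(U,u)$. It also cancels from the equations for the difference, which give \eqref{lip} when tested with $(B(\varphi_1-\varphi_2),u_1-u_2)$.

\begin{lemma}\label{smoothing}
Let $(\varphi,u)$ be as in Theorem \ref{known}, and put $\alpha_u(t)=t^{1/4}(1+\|u(t)\|_4)$. Then
\begin{gather}
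\|\nabla(\varphi(t)-e^{-tB^2}\rho)\|\le Ct^{1/4},\qquad \|\nabla\varphi(t)\|_4\le Ct^{-1/8},\qquad \|B\varphi(T)\|\le C,\label{phase}\\
t^{1/4}\|u(t)-e^{-tA}v\|_4\le Ct^{1/4}+C\int_0^1(1-\lambda)^{-3/4}\lambda^{-1/2}\alpha_u(\lambda t)^2\,d\lambda.\label{kato}
\end{gather}
The function $\alpha_u$ is bounded by $C$ in $\Ll^2\cap\Ll^\infty$, and the left side of \eqref{kato} is bounded by $C$ in $\Ll^1$. If $v\in\V$, then $u\in C([0,T];\V)$.
\end{lemma}

\begin{proof}
By \eqref{energy} and (A1), the right side of the first equation in \eqref{abstract} is bounded in $D(B)'$. Duhamel's formula gives $\|B^\theta(\varphi(t)-e^{-tB^2}\rho)\|\le Ct^{(1-\theta)/2}$ for $\theta=\frac12,\frac34$. This proves the first two bounds in \eqref{phase}. The same right side is then at most $C\|\nabla\varphi\|_4\le Ct^{-1/8}$ in $D(B^{1/2})'$, and a second use of Duhamel's formula gives the third bound. Estimate \eqref{kato} follows from Duhamel's formula, from \eqref{phase} and from $\|e^{-tA}\Pp\dv\Xi\|_4\le Ct^{-3/4}\|\Xi\|$.

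Since $\|\Delta\varphi\nabla\varphi\|\le C\|\varphi\|_{H^1}\|\varphi\|_{H^3}$, the field $u$ solves the Navier-Stokes equations with a force bounded in $L^2(0,T;\G)$. The standard estimate obtained by testing with $tAu$ gives $t\|\nabla u(t)\|^2\le C$. For $v\in\V$ we have $u\in C([0,T];\V)$ by \cite[Chapter III]{Temam}. Together with \eqref{energy} and $\|u\|_4^2\le C\|u\|\|\nabla u\|$, this bounds $\alpha_u$ in $\Ll^\infty$ and in $\Ll^4$. The spectral theorem gives
\begin{equation}\label{square}
\|t^{1/4}\|e^{-tA}v\|_4\|_{\Ll^2\cap\Ll^\infty}\le C\|v\|.
\end{equation}
Minkowski's inequality in \eqref{kato} now bounds $\alpha_u$ in $\Ll^2$. A second application bounds the left side of \eqref{kato} in $\Ll^1$.
\end{proof}

\subsection{The Stokes semigroup at small scales}
For a vector field $F$ put
\[
\K(t)F=\nabla w+\nabla w^{\mathsf T},\qquad w=e^{-tA}\Pp F.
\]
This is a field with values in $\mathcal S$. For $1<q<\infty$, the projection $\Pp$ is bounded on $L^q$. The Stokes semigroup is analytic and exponentially stable in $L^q$, and the domain of its generator lies in $W^{2,q}$ \cite{Giga}. By the Gagliardo-Nirenberg inequalities we obtain, for $q\in\{2,4,6\}$ and $t>0$,
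\begin{equation}\label{kernel}
\|\K(t)F\|_\infty+t^{1/8}[\K(t)F]+t\|\K'(t)F\|_\infty\le Ce^{-ct}t^{-\frac12-\frac1q}\|F\|_q.
\end{equation}
The case $q=2$ follows from the case $q=4$ and $\|e^{-tA}\Pp F\|_4\le Ct^{-1/4}\|F\|$.

Let $x\in\overline\Omega$, let $E\in\mathcal S$, and let $E'$ be symmetric, with $|E|,|E'|\le2$. Define $G_{t,x,E}$ and $Z_{t,x,E,E'}$ in $\G$ by
\[
(G_{t,x,E},F)=E:\K(t)F(x),\qquad Z_{t,x,E,E'}=te^{-tA}\Pp(E'G_{t,x,E}).
\]
We drop the indices other than $t$ when they play no role. Duality in \eqref{kernel} and the identity $G_t=e^{-tA/2}G_{t/2}$ give
\begin{equation}\label{GZ}
\|G_t\|_{q'}\le Ce^{-ct}t^{-\frac12-\frac1q},\qquad \|A^\theta G_t\|\le Ct^{-1-\theta}\ \ (0\le\theta\le1),\qquad \|A^\theta Z_t\|\le Ct^{-\theta}\ \ (-\tfrac14\le\theta\le1).
\end{equation}
For the last bound we used $\|A^{-1/4}\Pp F\|\le C\|F\|_{4/3}$. Consequently, for any choice of points and matrices in the two factors,
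\begin{equation}\label{gram}
|(Z_t,Z_s)|\le C\min(t/s,s/t)^{1/4}.
\end{equation}
For $v\in\G$ we define a linear map from symmetric matrices to $\mathcal S$ by
\begin{equation}\label{L}
L_v(t,x)E'=t\,\K(t)(E'e^{-tA}v)(x),\qquad\text{so that}\quad E:L_v(t,x)E'=(v,Z_{t,x,E,E'}).
\end{equation}

At a point $x\in\partial\Omega$, let $e_1$ be a unit tangent and $e_2$ the inner unit normal, and put $\sigma=e_1\otimes e_2+e_2\otimes e_1$. A solenoidal $C^1$ field that vanishes on $\partial\Omega$ satisfies $\nabla w+\nabla w^{\mathsf T}=(\partial_2w_1)\sigma$ at $x$. Hence
\begin{equation}\label{wallL}
L_v(t,x)E=(v,Z_E(t))\,\sigma,\qquad\text{where } Z_E(t):=Z_{t,x,\sigma/2,E}.
\end{equation}
The next lemma produces the constant
\[
c_*=(32\pi)^{-1/2}.
\]

\begin{lemma}\label{small}
For each $\delta>0$ there is $\varrho\ge1$ such that (i) and (ii) hold for all $t>0$ and $x\in\overline\Omega$.
\begin{itemize}
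\item[(i)] On the set $\{y\in\Omega:|y-x|>\varrho\sqrt t\}$, the $L^{4/3}$ norm of $t^{3/4}G_{t,x,E}$ and the $L^2$ norm of $Z_{t,x,E,E'}$ are at most $\delta$.
\item[(ii)] If $\operatorname{dist}(x,\partial\Omega)\ge\varrho\sqrt t$, then for $E\in\mathcal S$ with $|E|=1$ and for $u\in\V$,
\[
t\,|E:\K(t)(Eu)(x)|\le\sqrt{t/(64\pi)}\,\|\nabla u\|+\delta t^{1/4}\|u\|_4.
\]
\end{itemize}
Moreover,
\begin{itemize}
\item[(iii)] As $t\to0$, uniformly in $x\in\partial\Omega$,
\[
\int_0^\infty(Z_E(t),Z_{E'}(s))\dl s\longrightarrow
\begin{cases}
1/(32\pi),&E=E'=\sigma,\\
1/(16\pi),&E=E'=I,\\
0,&\{E,E'\}=\{\sigma,I\}.
\end{cases}
\]
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: Compactness.} Let $t_j\to0$ and $x_j\in\overline\Omega$. Along a subsequence, the domains $\Omega_j=t_j^{-1/2}(\Omega-x_j)$ converge locally to a domain $\Omega_\infty$, which is the plane or a half-plane, and $0\in\overline{\Omega}_\infty$. We extend all fields by zero. A superscript $j$ marks the objects associated with $\Omega_j$.

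For $F\in L^2(\R^2)$, the fields $u_j=(1+A^j)^{-1}\Pp^jF$ are bounded in $H^1(\R^2)$. A weak limit is solenoidal and vanishes outside $\Omega_\infty$, so it belongs to $\V(\Omega_\infty)$ \cite{Heywood}. Testing with compactly supported solenoidal fields identifies it as $(1+A^\infty)^{-1}\Pp^\infty F$. The identity $\|u_j\|_{H^1}^2=(F,u_j)$ shows that the convergence is strong. The operator $S^j(\lambda)=e^{-\lambda A^j}\Pp^j$ is a fixed continuous function of the self-adjoint contraction $(1+A^j)^{-1}\Pp^j$. Therefore $S^j(\lambda)\to S^\infty(\lambda)$ strongly for each $\lambda>0$.

Suppose that $F_j\rightharpoonup F$ in $L^2$. By self-adjointness, $S^j(\lambda)F_j\rightharpoonup S^\infty(\lambda)F$. Without its exponential factor, \eqref{kernel} is scale invariant. So $\K^j(\lambda)F_j$ is uniformly bounded and H\"older continuous on $\overline\Omega_j$, and it follows that $\K^j(\lambda)F_j(0)\to\K^\infty(\lambda)F(0)$. In other words, $(G^j_\lambda,F_j)\to(G^\infty_\lambda,F)$ for the kernels at the origin. Taking first $F_j=F$ and then $F_j=G^j_\lambda$, we get $G^j_\lambda\to G^\infty_\lambda$ in $L^2$. Hence $Z^j_\lambda\to Z^\infty_\lambda$ in $L^2$. The $L^{6/5}$ bound in \eqref{GZ} gives $G^j_\lambda\to G^\infty_\lambda$ in $L^{4/3}$ as well. These conclusions persist when the matrices converge, by linearity.

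If (i) failed along a sequence $\varrho_j\to\infty$, then $t_j\to0$ because $\Omega$ is bounded. This would contradict the strong convergence just proved.

\textbf{Step 2: The plane.} If $\operatorname{dist}(x_j,\partial\Omega)/\sqrt{t_j}\to\infty$, then $\Omega_\infty=\R^2$. By the $L^{4/3}$ convergence, it suffices to prove (ii) in the plane with $t=1$ and $\delta=0$. Rotate so that $E=2^{-1/2}\operatorname{diag}(1,-1)$, and write $k=|k|e$ with $e=(\cos\theta,\sin\theta)$. The unitary Fourier transform $\hat u(k)$ is parallel to $e^\perp$, and $|2(e\cdot Ee^\perp)(e^\perp\cdot Ee^\perp)|=\frac12|\sin4\theta|$. Thus
\[
|E:\K^\infty(1)(Eu)(0)|\le\frac1{4\pi}\int_{\R^2}|\sin4\theta|\,e^{-|k|^2}|k||\hat u|\,dk\le\frac1{4\pi}\sqrt{\frac\pi4}\,\|\nabla u\|=\frac{\|\nabla u\|}{\sqrt{64\pi}}.
\]

\textbf{Step 3: The half-plane.} By Step 1, \eqref{gram} and dominated convergence, the limit in (iii) is $\int_0^\infty(Z^\infty_E(1),Z^\infty_{E'}(\lambda))\,d\lambda/\lambda$, computed at the origin of $\{x_2>0\}$. Take the unitary Fourier transform in $x_1$, and write a prime for $\partial_2$. An element of $\G$ has the form $\hat u=(\phi',-ik_1\phi)$ with $\phi|_{x_2=0}=0$. Following \cite{Ukai}, we put
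\[
\chi=\phi'+|k_1|\phi,\qquad \phi(x_2)=\int_0^{x_2}e^{-|k_1|(x_2-y)}\chi(y)\,dy.
\]
Integration by parts shows that $u\mapsto\chi$ is unitary onto $L^2(\R\times(0,\infty))$. It also shows that the no-slip condition becomes $\chi|_{x_2=0}=0$, and that then $\|\nabla u\|^2=\iint(k_1^2|\chi|^2+|\chi'|^2)$. So $A^\infty$ becomes $k_1^2-\partial_2^2$ with the Dirichlet condition. For $u\in D(A^\infty)$ we have $\hat u_1'=\chi'$ on the wall. Hence $G^\infty_{\lambda,0,\sigma/2}$ is represented by
\[
g_\lambda=\frac{e^{-\lambda k_1^2}}{\sqrt{2\pi}}\,\frac{x_2e^{-x_2^2/4\lambda}}{2\sqrt\pi\lambda^{3/2}},\qquad\text{and}\qquad
\int_0^\infty e^{-\lambda\nu}g_\lambda\,d\lambda=\frac{e^{-x_2\sqrt{\nu+k_1^2}}}{\sqrt{2\pi}}\quad(\nu>0).
\]
For two fields $u,\tilde u\in\G$ we have $(\sigma u,\tilde u)=\iint ik_1(\chi\overline{\tilde\phi}-\phi\overline{\tilde\chi})$. Therefore $\Pp^\infty\sigma$ is represented by
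\[
\mathcal T_\sigma\chi(x_2)=-ik_1\int_0^\infty\operatorname{sgn}(x_2-y)\,e^{-|k_1||x_2-y|}\chi(y)\,dy.
\]
Let $\mathcal T_I$ be the identity. Both operators have norm at most $2$ on $L^1(0,\infty)$.

Now apply the unitary sine transform in $x_2$, with dual variable $k_2>0$. The field $Z^\infty_E(\lambda)$ becomes a function $\tilde Z_E(\lambda,k)=\sqrt\lambda\,\tilde Z_E(1,\sqrt\lambda k)$, and $|\tilde Z_E(1,k)|\le Ce^{-|k|^2}$. This bound justifies the exchanges of integrals below. The function $Y_E(k)=\int_0^\infty\tilde Z_E(\lambda,k)\,d\lambda/\lambda$ is the sine transform of $(2\pi)^{-1/2}\mathcal T_Ee^{-bx_2}$, where $b^2=|k|^2+k_1^2$. A direct integration gives
\[
\mathcal T_\sigma e^{-bx_2}=\frac{ik_1}{|k|^2}\Big(2be^{-bx_2}-(b+|k_1|)e^{-|k_1|x_2}\Big).
\]
The sine transform of $e^{-bx_2}$ is $\sqrt{2/\pi}\,k_2/(b^2+k_2^2)$, and $b^2+k_2^2=2|k|^2$. We obtain
\[
Y_\sigma(k)=-\frac{ik_1|k_1|k_2}{\pi|k|^4},\qquad Y_I(k)=\frac{k_2}{2\pi|k|^2}.
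\]
For a unit vector $e$, scaling gives $Y_E(e)=2\int_0^\infty\tilde Z_E(1,se)\,ds$. In polar coordinates, the limit in (iii) is therefore
\[
\int\tilde Z_E(1,k)\overline{Y_{E'}(k)}\,dk=\frac12\int_0^\pi\big(Y_E\overline{Y_{E'}}\big)(\cos\theta,\sin\theta)\,d\theta.
\]
Since $\int_0^\pi\cos^4\theta\sin^2\theta\,d\theta=\pi/16$, the two diagonal values are $1/(32\pi)$ and $1/(16\pi)$. The mixed integrand is odd in $k_1$, so its integral vanishes.
\end{proof}

\section{The value function and the adjoint system}\label{sec:adjoint}
For $0\le\tau<T$, let $X$ be the solution that starts from $(\rho,v)$ at time $\tau$. The cost and the value function are
\[
\J(\tau,\rho,v;U)=\int_\tau^Tl(t,X(t),U(t))\,dt+g(X(T)),\qquad
\Val(\tau,\rho,v)=\inf_U\J(\tau,\rho,v;U),
\]
where the infimum is over admissible controls.

\begin{assumption}\label{costs}
The functions $l$ and $g$ are continuous. On each bounded subset of $\X$ they are bounded and Lipschitz in the state, uniformly in $t$ and in $\|U\|\le R$.
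\end{assumption}

For the terminal cost this is weaker than \cite[Assumption 3.1]{DP}, which asks for a Lipschitz bound of order $(0,-1)$. The lower bounds concern the following cost, which satisfies both assumptions.

\begin{example}[{\cite[Example 4.1]{DP}}]\label{quad}
$l=\frac12(\|\rho\|^2+\|v\|^2+\|U\|^2)$ and $g=\frac12(\|\rho\|^2+\|A^{-1/2}v\|^2)$.
\end{example}

The dynamics are autonomous. In all proofs we therefore take the initial time to be $0$, write $T$ for $T-\tau$, and use $\tau$ as a free variable.

Let $X_i=(\varphi_i,u_i)$, $i=1,2$, be solutions with data $(\rho_i,v_i)\in\B$ and the same control. From now on,
\[
\psi=\varphi_1-\varphi_2,\quad z=u_1-u_2,\quad \varphi=\tfrac12(\varphi_1+\varphi_2),\quad u=\tfrac12(u_1+u_2),\quad f_*=\int_0^1f'(\varphi_2+\theta\psi)\,d\theta,
\]
and $\alpha=\alpha_{u_1}+\alpha_{u_2}$. The difference solves the linear system
\begin{equation}\label{diff}
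\begin{aligned}
\psi_t+B^2\psi&=-\dv(\psi u+\varphi z)+\Delta(f_*\psi),\\
z_t+Az&=-\Pp\dv(u\otimes z+z\otimes u+\nabla\varphi\otimes\nabla\psi+\nabla\psi\otimes\nabla\varphi).
\end{aligned}
\end{equation}
We consider its adjoint, with sources $h_1,h_2$ and terminal data $p_T,F_T$ such that
\begin{equation}\label{data}
\|B^{-1/2}h_1(t)\|+\|h_2(t)\|+t^{1/4}\|h_2(t)\|_4+\|Bp_T\|+\|F_T\|_4\le C.
\end{equation}
In integral form the adjoint system is
\begin{equation}\label{adj}
p(t)=e^{-(T-t)B^2}p_T+\int_t^Te^{-(s-t)B^2}H(s)\,ds,\qquad w(t)=\int_t^\infty e^{-(s-t)A}\Pp F(s)\,ds.
\end{equation}
Here $F(s)=F_T$ for $s>T$, so that $w(T)=A^{-1}\Pp F_T$. For $s<T$, with $\Sigma=\nabla w+\nabla w^{\mathsf T}$,
\[
F=\Sigma u+\varphi\nabla p+h_2,\qquad
\langle H,\chi\rangle=(\Sigma\nabla\varphi,\nabla\chi)+(u\cdot\nabla p-f_*Bp,\chi)+\langle h_1,\chi\rangle.
\]
By \eqref{energy}, (A1) and the Sobolev inequalities,
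\begin{equation}\label{lowerorder}
\|\varphi\nabla p\|_4\le C\|Bp\|,\qquad |(u\cdot\nabla p-f_*Bp,\chi)|\le C\|Bp\|\|\chi\|_4.
\end{equation}
On each interval $[t,T]$ with $t>0$, \eqref{adj} is thus a linear Volterra system for $(Bp,\Sigma)$ in $L^2\times C(\overline\Omega)$, with kernel $O((s-t)^{-3/4})$. Picard iteration gives a unique solution on $(0,T]$.

We smooth the strain $\Sigma(t)$ at the scale $\sqrt t$ by setting
\[
\Gamma(t)=\K(t)w(t)=\int_t^\infty\K(s)F(s)\,ds,\qquad M(t)=1+\sup_{t\le s\le T}\|\Gamma(s)\|_\infty.
\]
Note that $M(T)\le C$. We also put
\[
\beta(t)=t^{1/8}+\int_1^{T/t}\varpi(\lambda)\alpha(\lambda t)\,d\lambda,\qquad \varpi(\lambda)=(\lambda-1)^{-7/8}\lambda^{-1/4}.
\]
Since $\varpi\in L^1(1,\infty)$, the function $\beta$ is bounded in $\Ll^2\cap\Ll^\infty$.

\begin{proposition}\label{ode}
Assume \eqref{data} and let $\iota=1$. If $h_2=u$, one may also take $\iota=0$. Then for $0<t\le T$,
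\begin{gather}
\|\Sigma(t)\|_\infty+\|Bp(t)\|+\|F(t)\|+\|B^{-1/2}H(t)\|\le CM(t),\label{size}\\
t^{1/4}\|F(t)\|_4+t\|\partial_t\Gamma(t)\|_\infty\le C(\alpha M+\iota),\label{crude}\\
\|\Sigma(t)-\Gamma(t)\|_\infty+t^{1/8}[\Sigma(t)]\le C(\beta M+\iota).\label{osc}
\end{gather}
Let $v'\in\G$ and $\tilde\alpha(t)=t^{1/4}(1+\|u(t)-e^{-tA}v'\|_4)$. For every $x\in\overline\Omega$ and $\delta>0$,
\begin{equation}\label{odeeq}
-t\partial_t\Gamma(t,x)=L_{v'}(t,x)\big(\Gamma(t,x)+(1-\iota)I\big)+\mathcal E,\qquad
|\mathcal E|\le(\delta\alpha+C_\delta\alpha\beta+C\tilde\alpha)M+C_\delta\iota.
\end{equation}
\end{proposition}

\begin{proof}
Let $M_0(t)=1+\sup_{[t,T]}\|\Sigma\|_\infty$. By \eqref{lowerorder},
\[
\|Bp(t)\|\le C+C\int_t^T(s-t)^{-3/4}\big(M_0(s)+\|Bp(s)\|\big)\,ds.
\]
The singular Gronwall inequality gives $\|Bp\|\le CM_0$. Since $-\partial_t\Gamma=\K(t)F(t)$, we get \eqref{size} and \eqref{crude} with $M_0$ in place of $M$. By \eqref{kernel},
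\[
\|(\K(s-t)-\K(s))F\|_\infty+t^{1/8}[\K(s-t)F]\le Ct^{1/8}(s-t)^{-7/8}e^{-c(s-t)}\|F\|_4.
\]
Integrating over $s>t$, we bound the left side of \eqref{osc} by
\begin{equation}\label{mellin}
Ct^{1/8}+C\iota+C\int_1^{T/t}\varpi(\lambda)(\alpha M_0)(\lambda t)\,d\lambda.
\end{equation}
So \eqref{size}--\eqref{osc} follow once we know that $M_0\le CM$.

Choose $\eta>0$ so small that the range $\lambda<1+\eta$ contributes at most $M_0(t)/4$ to \eqref{mellin}. On the remaining range $\lambda\varpi^2$ is integrable. We use there Young's inequality $C\varpi\alpha\le\eta'\lambda\varpi^2+C_{\eta'}\alpha^2/\lambda$ with $\eta'$ small. This yields
\[
M_0(t)\le CM(t)+\tfrac12M_0(t)+C\int_t^T\alpha^2M_0\dl s.
\]
Since $\alpha$ is bounded in $\Ll^2$, Gronwall's lemma gives $M_0\le CM$.

To prove \eqref{odeeq}, write
\[
F(t)=\Gamma(t,x)e^{-tA}v'+\Gamma(t,x)(u-e^{-tA}v')+\big(\Sigma(t)-\Gamma(t,x)\big)u+\varphi\nabla p+h_2,
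\]
apply $t\K(t)$ and evaluate at $x$. The first term gives $L_{v'}\Gamma$. The second and fourth terms give $O(\tilde\alpha M)$. The last term gives $O(1)$ in general, and $L_{v'}I+O(\tilde\alpha)$ if $h_2=u$. The components of the third term are $t(G_{t,x,E},(\Sigma(t)-\Gamma(t,x))u)$. Take $\varrho$ from Lemma \ref{small}(i). The region $|y-x|>\varrho\sqrt t$ contributes at most $C\delta\alpha M$. By \eqref{osc}, its complement contributes at most $C\varrho^{1/4}\alpha(\beta M+\iota)$. Renaming $\delta$ completes the proof.
\end{proof}

\section{Continuity of the value function in weak norms}\label{sec:upper}
For $\kappa>0$ and $t>0$ put
\[
m_\kappa(t)=\exp\big(\kappa\sqrt{\log^+(1/t)}\big).
\]
This function is nonincreasing. It satisfies $m_\kappa(st)\le m_\kappa(s)m_\kappa(t)$, and it grows more slowly than every negative power of $t$ as $t\to0$. We first bound the adjoint strain.

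\begin{proposition}\label{growth}
Assume \eqref{data}. For every $\kappa>c_*K$ we have $M(t)\le C_\kappa m_\kappa(t)$ on $(0,T]$. The pair $(p,w)$ extends continuously to $t=0$ in $L^2$, and
\begin{equation}\label{duality}
(\psi(0),p(0))+(z(0),w(0))=\int_0^T\big(\langle h_1,\psi\rangle+(h_2,z)\big)\,dt+(\psi(T),p_T)+(z(T),A^{-1}\Pp F_T).
\end{equation}
\end{proposition}

\begin{proof}
Fix $0<\epsilon<1$ and $v_*\in\V$ with $\|v_*-v_0\|\le\epsilon$. Put
\[
v'=\tfrac12(v_1+v_2)-v_*,\qquad u^0(t)=e^{-tA}v',\qquad \alpha_0(t)=t^{1/4}\|u^0(t)\|_4,\qquad L=L_{v'}.
\]
Then $\|v'\|\le K+\epsilon$, and $\tilde\alpha$ is bounded by $C_\epsilon$ in $\Ll^1$ by Lemma \ref{smoothing}. By \eqref{kernel},
\begin{equation}\label{Lbound}
\|L(t,\cdot)\|_\infty+t^{1/8}[L(t,\cdot)]\le C\alpha_0(t)\le C.
\end{equation}
For $0<t\le s\le T$ define
\[
\Theta_0(t,s)=\Big(\log\frac st\,\big(\|u^0(t)\|^2-\|u^0(s)\|^2\big)\Big)^{1/2},\qquad
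\Theta(t,s)=(c_*+\epsilon)\Theta_0(t,s)+\epsilon\int_t^s\alpha_0\dl\tau.
\]
By the Cauchy-Schwarz inequality, $\Theta(t,\tau)+\Theta(\tau,s)\le\Theta(t,s)$ for $t\le\tau\le s$. Let $\Phi_x(t,s)$ be the propagator on $\mathcal S$ of the equation $-t\partial_tE=L(t,x)E$, with $\Phi_x(s,s)$ the identity. We claim that
\begin{equation}\label{prop}
|\Phi_x(t,s)|\le C_\epsilon e^{\Theta(t,s)}\qquad(x\in\overline\Omega,\ 0<t\le s\le T).
\end{equation}

\textbf{Step 1: Boundary points.} Let $x\in\partial\Omega$ and $Y=\int_t^sZ_\sigma(\tau)\,d\tau/\tau$. Lemma \ref{small}(iii) and \eqref{gram} give
\begin{equation}\label{Ynorm}
\|Y\|^2\le(c_*+\epsilon)^2\log(s/t)+C_\epsilon.
\end{equation}
The operator $Q=(e^{-2tA}-e^{-2sA})^{1/2}$ satisfies $0\le Q\le1$. By \eqref{GZ},
\[
\|(1-Q)Z_\sigma(\tau)\|\le\|(1-Q^2)Z_\sigma(\tau)\|\le C\big(t/\tau+(\tau/s)^{1/4}\big).
\]
Thus $\|(1-Q)Y\|\le C$, and
\begin{equation}\label{wallrate}
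|(v',Y)|\le\|Qv'\|\|Y\|+C\le(c_*+\epsilon)\Theta_0(t,s)+C_\epsilon.
\end{equation}
By \eqref{wallL}, the system is triangular. The component orthogonal to $\sigma$ is constant, and the diagonal coefficient of the $\sigma$ component is $(v',Z_\sigma(t))$. From \eqref{wallrate} and \eqref{Lbound} we get
\[
|\Phi_x(t,s)|\le C_\epsilon e^{(c_*+\epsilon)\Theta_0(t,s)}\Big(1+\int_t^s\alpha_0\dl\tau\Big),
\]
which implies \eqref{prop}.

\textbf{Step 2: Interior points.} Let $d=\operatorname{dist}(x,\partial\Omega)>0$, and let $\bar x$ be a nearest boundary point. Take $\varrho$ from Lemma \ref{small}(ii) with $\delta=\epsilon$. By superadditivity, it suffices to prove \eqref{prop} in each of three ranges of times.

For $\tau\ge d^2$, \eqref{Lbound} gives $|L(\tau,x)-L(\tau,\bar x)|\le C(d^2/\tau)^{1/8}$. The integral of this bound against $d\tau/\tau$ is at most $C$. So \eqref{prop} follows from Step 1, variation of constants, superadditivity and Gronwall's lemma. For $d^2/\varrho^2\le\tau\le d^2$, the propagator is bounded by $\varrho^C$. For $\tau\le d^2/\varrho^2$, Lemma \ref{small}(ii) and the identity $2\int_t^s\|\nabla u^0\|^2=\|u^0(t)\|^2-\|u^0(s)\|^2$ give
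\[
\log|\Phi_x(t,s)|\le\int_t^s\Big(\sqrt{\frac{\tau}{64\pi}}\,\|\nabla u^0\|+\epsilon\alpha_0\Big)\dl\tau\le\frac{c_*}2\Theta_0(t,s)+\epsilon\int_t^s\alpha_0\dl\tau.
\]
This proves \eqref{prop}.

\textbf{Step 3: The remainder.} Use \eqref{odeeq} with $\iota=1$, and set $e_\delta=\delta\alpha+C_\delta\alpha\beta+C\tilde\alpha$. The function $W(t)=e^{\Theta(t,T)}$ is nonincreasing. Variation of constants, \eqref{prop} and superadditivity give
\[
\frac{M(t)}{W(t)}\le C_\epsilon+C_\epsilon\int_t^T\Big(e_\delta\frac MW+C_\delta\Big)\dl s,
\]
where $C_\epsilon$ does not depend on $\delta$. We have $\int_t^Te_\delta\,ds/s\le C\delta\sqrt{\log(T/t)}+C_{\delta,\epsilon}$. By \eqref{square}, $\Theta(t,T)\le(c_*K+C\epsilon)\sqrt{\log(T/t)}$. Gronwall's lemma therefore yields
\[
M(t)\le C_{\delta,\epsilon}\Big(1+\log\frac Tt\Big)\exp\Big((c_*K+C\epsilon+C_\epsilon\delta)\sqrt{\log(T/t)}\Big).
\]
Choosing first $\epsilon$ and then $\delta$ gives the stated bound.

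By \eqref{size}, we now have $F\in L^2(0,T;L^2)$ and $H\in L^2(0,T;D(B^{1/2})')$. So $(p,w)$ is the variational solution of $-p_t+B^2p=H$ and $-w_t+Aw=\Pp F$ on all of $[0,T]$, and it has the regularity listed in \eqref{energy}. Pairing it with \eqref{diff} and integrating in time gives \eqref{duality}.
\end{proof}

\begin{theorem}\label{upper}
Let (A1) and Assumption \ref{costs} hold, let $\tau<T$, and let $\B$ be given by \eqref{ball}. For $(\rho_i,v_i)\in\B$, $i=1,2$, put $r_\rho=\|B^{-3/2}(\rho_1-\rho_2)\|$ and $r_v=\|A^{-1}(v_1-v_2)\|$. Then for every $\kappa>K/\sqrt{32\pi}$,
\begin{equation}\label{up1}
|\Val(\tau,\rho_1,v_1)-\Val(\tau,\rho_2,v_2)|\le C\big(r_\rho\,m_{\kappa/\sqrt2}(r_\rho)+r_v\,m_\kappa(r_v)\big),
\end{equation}
where a term with $r=0$ is read as zero. For $0\le s_1<3$ and $0\le s_2<2$,
\begin{equation}\label{up2}
|\Val(\tau,\rho_1,v_1)-\Val(\tau,\rho_2,v_2)|\le C\big(\|B^{-s_1/2}(\rho_1-\rho_2)\|+\|A^{-s_2/2}(v_1-v_2)\|\big).
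\end{equation}
The same bounds hold for $\int_\tau^T\|X_1-X_2\|_\X\,dt+\|(X_1-X_2)(T)\|_\X$, uniformly over admissible controls. The constants may also depend on $\tau$, on the costs and on $\kappa$ or $(s_1,s_2)$.
\end{theorem}

We first express the distance between the trajectories through an adjoint state. We then estimate its two components separately.

\begin{proof}
\textbf{Step 1: Reduction.} Fix a control and let $\mathcal I=\int_0^T(\|\nabla\psi\|+\|z\|)\,dt$. By \eqref{lip}, $\|(X_1-X_2)(T)\|_\X\le C\mathcal I$. Hence the two costs differ by at most $C\mathcal I$, and it suffices to estimate $\mathcal I$ uniformly in the control. Again by \eqref{lip},
\[
\int_{t/2}^t\sqrt s\,\|\nabla z\|\,ds\le t\Big(\int_{t/2}^t\|\nabla z\|^2\Big)^{1/2}\le C\int_{t/4}^{t/2}\|X_1-X_2\|_\X\,ds.
\]
Summing over $t=2^{-j}T$ gives $\int_0^T\sqrt s\,\|\nabla z\|\,ds\le C_0\mathcal I$. Let $\eta=1/(2C_0)$, and choose
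\[
p_T=0,\qquad F_T=0,\qquad h_1=\frac{B\psi}{\|\nabla\psi\|},\qquad h_2=\frac{e^{-\eta^2tA}z}{\|z\|},
\]
with the value zero where a denominator vanishes. These data satisfy \eqref{data}, and $(h_2,z)\ge\|z\|-\eta\sqrt t\,\|\nabla z\|$. Put $\psi^0(s)=e^{-sB^2}\psi(0)$ and $z^0(s)=e^{-sA}z(0)$. By \eqref{duality} and \eqref{adj},
\begin{equation}\label{Ibound}
\tfrac12\mathcal I\le\int_0^T\langle H(s),\psi^0(s)\rangle\,ds+\int_0^T(F(s),z^0(s))\,ds.
\end{equation}
We have $\|\nabla\psi^0(s)\|\le Cs^{-(1+s_1)/4}\|B^{-s_1/2}\psi(0)\|$ and $\|z^0(s)\|\le Cs^{-s_2/2}\|A^{-s_2/2}z(0)\|$. Together with \eqref{size} and Proposition \ref{growth}, this proves \eqref{up2}.

\textbf{Step 2: The velocity.} Since $\mathcal I\le C$, we may assume in \eqref{up1} that $r_v$ and $r_\rho$ are small. Fix $\kappa'\in(c_*K,\kappa)$ and write $m=m_{\kappa'}$. With $r=r_v$ we have $\|z^0(s)\|\le C\min(1,r/s)$. So the last integral in \eqref{Ibound} is at most
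\[
C\int_0^Tm(s)\min(1,r/s)\,ds\le Cr\,m(r)\log(1/r)\le Cr\,m_\kappa(r).
\]

\textbf{Step 3: The order parameter.} Now let $r=r_\rho$ and $b=\sqrt r$. We have
\[
\|\nabla\psi^0(s)\|+s^{1/8}\|\nabla\psi^0(s)\|_4\le C\min(1,r/s),\qquad \|\psi^0(s)\|_4\le Crs^{-7/8}.
\]
The term $h_1$ in $H$ therefore contributes at most $Cr\log(1/r)$ to \eqref{Ibound}. The terms in \eqref{lowerorder} contribute at most $Cr$. It remains to bound $\int_0^T(\Sigma\nabla\varphi,\nabla\psi^0)\,ds$.

For $s\ge b$ we have $\|\Sigma(s)\|_\infty\le Cm(b)$. For $s<b$, split $\Sigma(s)=\int_s^T\K(\tau-s)F(\tau)\,d\tau$ into the part $\Sigma'$ with $\tau<2b$ and the rest $\Sigma''$. We use $\|\K(t)F\|\le Ct^{-1/2}\|F\|$ for $\Sigma'$, and \eqref{kernel} with $q=2$ for $\Sigma''$. Since $m$ is nonincreasing,
\[
\|\Sigma'\|\le C\int_0^{2b}\tau^{-1/2}m(\tau)\,d\tau\le Cr^{1/4}m(b),\qquad \|\Sigma''\|_\infty\le Cm(b)\log(1/r).
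\]
By \eqref{phase}, the remaining integral is at most
\[
Cm(b)\int_0^T\big(r^{1/4}s^{-1/4}+\log(1/r)\big)\min(1,r/s)\,ds\le Cr\,m(b)\log^2(1/r).
\]
Since $m(b)=m_{\kappa'/\sqrt2}(r)$, this proves \eqref{up1}.
\end{proof}

\section{Sharpness}\label{sec:lower}
In this section we show that neither constant in \eqref{up1} can be lowered. For fixed $\tau<T$, define
\begin{align*}
\omega_v(r)&=\sup\big\{|\Val(\tau,\rho,v_1)-\Val(\tau,\rho,v_2)|:\ (\rho,v_i)\in\B,\ \|A^{-1}(v_1-v_2)\|\le r\big\},\\
\omega_\rho(r)&=\sup\big\{|\Val(\tau,\rho_1,v)-\Val(\tau,\rho_2,v)|:\ (\rho_i,v)\in\B,\ \|B^{-3/2}(\rho_1-\rho_2)\|\le r\big\}.
\end{align*}

\begin{theorem}\label{lower}
Let (A1) hold and let the cost be that of Example \ref{quad}. For every $R\ge0$, every $\tau<T$ and every set $\B$ of the form \eqref{ball},
\[
\lim_{r\to0}\frac{\log(\omega_v(r)/r)}{\sqrt{\log(1/r)}}=\frac K{\sqrt{32\pi}},\qquad
\lim_{r\to0}\frac{\log(\omega_\rho(r)/r)}{\sqrt{\log(1/r)}}=\frac K{\sqrt{64\pi}}.
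\]
\end{theorem}

The upper bounds are contained in Theorem \ref{upper}. For the lower bounds we construct two initial states whose costs are far apart, in the same order, for \emph{every} control. No information on optimal controls is then needed. The initial velocity has two parts. The first has negligible energy and makes the adjoint wall shear positive, whatever the control. The second uses the available energy to amplify this shear. Steps 1 to 3 carry this out, and Steps 4 and 5 treat the two variables.

\begin{proof}
We use the adjoint system with
\[
h_1=\varphi,\qquad h_2=u,\qquad p_T=\varphi(T),\qquad F_T=u(T),\qquad\iota=0.
\]
These data satisfy \eqref{data} by Lemma \ref{smoothing}. The cost is quadratic, and $(\varphi,u)$ is the midpoint of the two solutions. Hence \eqref{duality} becomes
\begin{equation}\label{DJ}
\Delta\J:=\J(0,\rho_1,v_1;U)-\J(0,\rho_2,v_2;U)=(\rho_1-\rho_2,p(0))+(v_1-v_2,w(0)).
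\end{equation}
Any lower bound for $\Delta\J$ that is uniform in $U$ is also a lower bound for $\Val(0,\rho_1,v_1)-\Val(0,\rho_2,v_2)$.

\textbf{Step 1: The initial data.} Fix $\bar x\in\partial\Omega$, and let $e_1,e_2,\sigma,Z_\sigma,Z_I$ refer to this point. Fix $0<\epsilon<K/2$ and put $K'=K-2\epsilon$. Choose $(\rho_*,v_*)\in D(B)\times\V$ with $\|\nabla(\rho_*-\rho_0)\|<K_1$ and $\|v_*-v_0\|\le\epsilon$. Constants may now depend on these choices.

Let $\Lambda\ge1$ be a constant to be fixed in Step 2, and let $n\to\infty$ be a real parameter. All terms $o(\cdot)$ refer to this limit and are uniform in the control. Set
\[
a=n^{-1/2},\qquad t_0=e^{-\sqrt n},\qquad t_1=e^{-(1+\Lambda)\sqrt n},\qquad t_2=e^{-n},
\]
and
\begin{equation}\label{cascade}
v'=16\pi a\int_{t_1}^{t_0}Z_I(s)\dl s+\frac{K'a}{c_*}\int_{t_2}^{t_1}Z_\sigma(s)\dl s\ \in D(A).
\end{equation}
By \eqref{gram}, the first term has squared norm at most $C\Lambda/\sqrt n$. By \eqref{Ynorm}, with its small parameter taken arbitrarily small, the second term has norm at most $K'+o(1)$. Let $\zeta=n^{-2}t_2G_{t_2,\bar x,\sigma/2}$, so that $\|\zeta\|\le Cn^{-2}$. We consider two kinds of pairs:
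\begin{itemize}
\item[(V)] $\rho_1=\rho_2=\rho_*$, \ $v_1=v_*+v'+\zeta/2$, \ $v_2=v_*+v'-\zeta/2$;
\item[(P)] $\rho_1=\rho_*+\xi$, \ $\rho_2=\rho_*$, \ $v_1=v_2=v_*+v'$, where $\|\nabla\xi\|\le2/n$.
\end{itemize}
The function $\xi$ will be chosen in Step 5. For large $n$ all these data lie in $\B$. Steps 1 to 3 apply to both kinds of pairs.

By \eqref{GZ}, $t^{1/4}\|e^{-tA}Z_E(s)\|_4\le C\min(t/s,s/t)^{1/4}$. Together with the bounds for $G_t$ in \eqref{GZ}, this gives
\[
t^{1/4}\|e^{-tA}v_i\|_4\le Cb(t),\qquad b(t):=a\min\big(1,(t/t_2)^{1/4}\big)+t^{1/4}.
\]
The function $\alpha^*(t)=\sup_{(0,t]}\alpha$ is continuous and tends to $0$ as $t\to0$, because $v_i\in\V$. By \eqref{kato}, it satisfies $\alpha^*\le Cb+C(\alpha^*)^2$. For large $n$, a continuity argument gives $\alpha^*\le2Cb$ on an interval $(0,t_*]$ that does not depend on $n$. For $t\ge t_*$ we simply use $\alpha\le C$. With \eqref{kato} and the definition of $\beta$, we conclude that
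\begin{equation}\label{smallness}
\alpha\le Cb,\qquad\tilde\alpha\le C(a^2+t^{1/4}),\qquad\beta\le C(a+t^{1/8})\qquad\text{on }(0,T].
\end{equation}
These constants do not depend on $\Lambda$, provided that $n$ is large enough in terms of $\Lambda$. Since $\delta$ in \eqref{odeeq} is arbitrary, we obtain
\begin{equation}\label{ode2}
-t\partial_t\Gamma(t,y)=L_{v'}(t,y)(\Gamma(t,y)+I)+o(a)M(t)\qquad(0<t\le t_0,\ y\in\overline\Omega).
\end{equation}
Also, \eqref{crude} and Gronwall's lemma give
\begin{equation}\label{Mgrowth}
M(t)\le M(s)\exp\Big(C\int_t^sb\dl\tau\Big)\qquad(0<t\le s\le T).
\end{equation}

\textbf{Step 2: A positive wall shear.} Write $\Gamma(t,\bar x)=\gamma(t)\sigma$. By \eqref{wallL} and \eqref{ode2},
\begin{equation}\label{scalar}
-t\gamma'=\mathfrak a\gamma+\mathfrak b+o(a)M\quad(t\le t_0),\qquad\mathfrak a(t)=(v',Z_\sigma(t)),\quad\mathfrak b(t)=(v',Z_I(t)).
\end{equation}
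By \eqref{gram}, $|\mathfrak a|+|\mathfrak b|\le Ca$ at all times. If $|\log(t/t_j)|\ge n^{1/4}$ for $j=0,1,2$, then \eqref{gram} and Lemma \ref{small}(iii) give
\begin{equation}\label{rates}
\begin{aligned}
\mathfrak a&=o(a),&\mathfrak b&=a+o(a)&&\text{for }t_1<t<t_0,\\
\mathfrak a&=c_*K'a+o(a),\quad&\mathfrak b&=o(a)&&\text{for }t_2<t<t_1.
\end{aligned}
\end{equation}
Put $t_1'=t_1e^{-n^{1/4}}$ and $t_2'=t_2e^{n^{1/4}}$. By \eqref{Mgrowth}, $|\gamma(t_0)|\le M(t_0)\le C_1$ with $C_1$ independent of $\Lambda$. We now fix $\Lambda=C_1+2$. Then \eqref{Mgrowth} gives $M(t_1')\le C_2$. Integrate \eqref{scalar} over $[t_1',t_0]$. The times excluded in \eqref{rates} contribute $O(an^{1/4})=o(1)$. Hence, for large $n$,
\[
\gamma(t_1')=\gamma(t_0)+\Lambda+o(1)\ge1.
\]

\textbf{Step 3: Amplification.} The error in \eqref{scalar} involves the supremum of the strain over $\Omega$. We must show that this supremum stays comparable to $\gamma$.

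First, for each $\delta>0$ there is $\varrho\ge1$, independent of $n$, such that
\begin{equation}\label{far}
|L_{v'}(t,y)|\le\delta a\qquad\text{if }|y-\bar x|\ge\varrho\sqrt t.
\end{equation}
Indeed, by \eqref{L} and \eqref{cascade}, the entries of $L_{v'}(t,y)/a$ are bounded by constant multiples of integrals of $|(Z_E(s),Z_{t,y})|$ against $ds/s$. By \eqref{gram}, the range $|\log(s/t)|>J$ contributes at most $Ce^{-J/4}$. Fix $J$ large. In the remaining range, Lemma \ref{small}(i) shows that the two factors are concentrated in disjoint balls when $\varrho$ is large, up to arbitrarily small errors in $L^2$. This proves \eqref{far}. We use it with $\delta=c_*K'/16$.

Let $D=2(C_2+3)$. We claim that $M\le D\gamma$ on $[t_2',t_1']$. The inequality is strict at $t_1'$. Suppose that it holds on $[t,t_1']$ for some $t\ge t_2'$. By \eqref{scalar} and \eqref{rates},
\begin{equation}\label{exp}
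-s\gamma'(s)=(c_*K'+o(1))\,a\gamma(s)\qquad(t\le s\le t_1').
\end{equation}
So $1\le\gamma(s)\le\gamma(t)$ on this interval, and $a\int_t^{t_1'}\gamma\,ds/s\le2\gamma(t)/(c_*K')$.

Take $s\in[t,t_1']$ and $y\in\overline\Omega$. Let $s'$ be the least time in $[s,t_1']$ with $|y-\bar x|\le\varrho\sqrt{s'}$, and let $s'=t_1'$ if there is none. In the first case, \eqref{osc} and \eqref{smallness} give $|\Gamma(s',y)|\le\sqrt2\gamma(s')+C\varrho^{1/4}aM(s')$. In the second case, $|\Gamma(s',y)|\le C_2$. In both cases $|\Gamma(s',y)|\le(C_2+2)\gamma(t)$ for large $n$. Between $s$ and $s'$ we may use \eqref{far} in \eqref{ode2}, and we find
\[
|\Gamma(s,y)-\Gamma(s',y)|\le2\delta a\int_s^{s'}M\dl\tau\le\frac{4\delta D}{c_*K'}\gamma(t)=\frac D4\gamma(t).
\]
Thus $M(t)\le(C_2+3+D/4)\gamma(t)=\frac34D\gamma(t)$. The claim follows by continuity.

Consequently \eqref{exp} holds on all of $[t_2',t_1']$. Since $\log(t_1'/t_2')=(1+o(1))n$, the number $\gamma_*=\gamma(t_2')$ satisfies
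\begin{equation}\label{gammastar}
\log\gamma_*\ge(c_*K'+o(1))\sqrt n.
\end{equation}
Finally, $\int_0^{t_2'}b\,dt/t=O(an^{1/4})$. Hence \eqref{Mgrowth}, \eqref{crude} and \eqref{osc} give $M\le C\gamma_*$ on $(0,T]$, and
\begin{equation}\label{frozen}
|\Gamma(t,y)-\gamma_*\sigma|+|\Sigma(t,y)-\gamma_*\sigma|=o(\gamma_*)\qquad\text{for }0<t\le t_2',\ |y-\bar x|^2\le t_2'.
\end{equation}

\textbf{Step 4: The velocity.} Take the pair (V). By \eqref{GZ},
\[
\|A^{-1}\zeta\|\le n^{-2}t_2\int_{t_2}^\infty\|G_s\|\,ds\le Ct_2/n\le e^{-n}
\]
for large $n$. By \eqref{DJ} and the definition of $\zeta$,
\[
\Delta\J=\tfrac12n^{-2}t_2\ \sigma:\int_0^\infty\K(s+t_2)F(s)(\bar x)\,ds.
\]
We have $\|F(s)\|_4\le C\gamma_*(as^{-1/4}+1)$ by \eqref{crude} and \eqref{smallness}. By \eqref{kernel}, the last integral therefore differs from $\Gamma(t_2,\bar x)$ by at most
\[
Ct_2^{-3/4}\int_0^{t_2}\|F\|_4\,ds+Ct_2\int_{t_2}^\infty s^{-7/4}\|F\|_4\,ds\le Ca\gamma_*.
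\]
So \eqref{frozen} gives $\Delta\J=(1+o(1))n^{-2}e^{-n}\gamma_*$. With $r=e^{-n}$, \eqref{gammastar} yields
\[
\log(\omega_v(r)/r)\ge(c_*K'+o(1))\sqrt{\log(1/r)}.
\]
Letting $\epsilon\to0$ proves the first limit.

\textbf{Step 5: The order parameter.} We take for $\xi$ a wave packet close to $\bar x$, whose wave vector is the eigenvector $e=(e_1+e_2)/\sqrt2$ of $\sigma$. Put $N=e^{n/2}$, $d=n^3/N$ and $y_n=\bar x+2de_2$. For large $n$, the disc of radius $d$ about $y_n$ lies in $\Omega$ and in $\{|y-\bar x|^2\le t_2'\}$. Fix a smooth even function $\chi\ne0$ with compact support in the open unit disc. Define
\[
\xi_0(y)=c_n\chi\Big(\frac{y-y_n}d\Big)\sin\big(Ne\cdot(y-y_n)\big),\qquad\xi=N^{-4}\Delta^2\xi_0,
\]
where $c_n>0$ is chosen so that $\|\nabla\xi_0\|=1/n$. Both functions have mean zero and compact support in $\Omega$. Thus $\xi=N^{-4}B^2\xi_0$ and
\begin{equation}\label{xinorm}
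\|B^{-3/2}\xi\|=N^{-4}/n\le e^{-2n}.
\end{equation}
A derivative that falls on the cutoff is smaller by the factor $(Nd)^{-1}=n^{-3}$ than one that falls on the sine. Since $\sigma e=e$, Leibniz's rule gives
\begin{equation}\label{packet}
\|\xi_0\|\le C/N,\qquad\|\xi-\xi_0\|_{H^j}\le Cn^{-4}N^{j-1}\ \ (0\le j\le5),\qquad(\sigma\nabla\xi,\nabla\xi)=(1+o(1))n^{-2}.
\end{equation}
In particular $\|\nabla\xi\|\le2/n$, so we may take the pair (P).

Let $\xi(s)=e^{-sB^2}\xi$. Since $(B^2-N^4)\xi=B^2(\xi-\xi_0)$, we have
\[
\xi(s)-e^{-sN^4}\xi=-\int_0^se^{-(s-\tau)N^4}e^{-\tau B^2}B^2(\xi-\xi_0)\,d\tau.
\]
By \eqref{packet}, $\|\nabla e^{-\tau B^2}B^2(\xi-\xi_0)\|\le Cn^{-4}\min(N^4,1/\tau)$. Also $\|B^{1/4}\xi(s)\|\le CN^{-1/2}\min(1,N^{-4}/s)$. It follows that
\begin{equation}\label{quasi}
\int_0^T\|\nabla(\xi(s)-e^{-sN^4}\xi)\|\,ds\le Cn^{-3}N^{-4},\qquad\int_0^T\|\xi(s)\|_4\,ds\le CnN^{-9/2}.
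\end{equation}
By \eqref{DJ} and \eqref{adj},
\[
\Delta\J=(\xi(T),p_T)+\int_0^T\langle H(s),\xi(s)\rangle\,ds.
\]
The first term is $O(N^{-4})$ by \eqref{xinorm}. This is $o(\gamma_*n^{-2}N^{-4})$ by \eqref{gammastar}. Using \eqref{lowerorder}, \eqref{quasi} and $M\le C\gamma_*$, we get
\begin{equation}\label{almost}
\Delta\J=\int_0^Te^{-sN^4}(\Sigma\nabla\varphi,\nabla\xi)\,ds+o(\gamma_*n^{-2}N^{-4}).
\end{equation}
By \eqref{phase},
\[
\nabla\varphi(s)=\nabla e^{-sB^2}\rho_*+\tfrac12\nabla\xi(s)+O_{L^2}(s^{1/4}).
\]
The first term is bounded in $L^4$, and $\xi$ is supported in a disc of radius $d$. So this term contributes $O(\gamma_*d^{1/2}N^{-4})$ to \eqref{almost}. The last term contributes $O(\gamma_*N^{-5})$. In the middle term, \eqref{quasi} allows us to replace $\xi(s)$ by $e^{-sN^4}\xi$. The times $s>t_2'$ are negligible, because $t_2'N^4\ge N^2$. With \eqref{frozen} and \eqref{packet} we obtain
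\[
\Delta\J=\frac12\int_0^{t_2'}e^{-2sN^4}(\Sigma(s)\nabla\xi,\nabla\xi)\,ds+o(\gamma_*n^{-2}N^{-4})=\Big(\frac14+o(1)\Big)\gamma_*n^{-2}e^{-2n}.
\]
With $r=e^{-2n}$, \eqref{xinorm} and \eqref{gammastar} yield
\[
\log(\omega_\rho(r)/r)\ge\big(c_*K'/\sqrt2+o(1)\big)\sqrt{\log(1/r)}.
\]
Letting $\epsilon\to0$ proves the second limit.
\end{proof}

\begin{corollary}\label{threshold}
Let (A1) hold, let the cost be that of Example \ref{quad}, and let $\tau<T$. Let $\mathcal O$ be a nonempty bounded open subset of $\X$.
\begin{itemize}
\item[(i)] The function $\Val(\tau,\cdot)$ is Lipschitz on $\mathcal O$ for the norm \eqref{weaknorm} if and only if $s_1<3$ and $s_2<2$.
\item[(ii)] It cannot be G\^ateaux differentiable in $v$ on $\mathcal O$ with $\partial_v\Val$ bounded in $D(A)$.
\end{itemize}
\end{corollary}

\begin{proof}
The set $\mathcal O$ is contained in one set of the form \eqref{ball} and contains another. The sufficiency in (i) is \eqref{up2}. If $s_2\ge2$, a Lipschitz bound would give $\omega_v(r)\le Cr$ on the smaller set. If $s_1\ge3$, it would give $\omega_\rho(r)\le Cr$. Both contradict Theorem \ref{lower}. In (ii), the mean value theorem would again give $\omega_v(r)\le Cr$.
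\end{proof}

Part (ii) concerns the term $\langle Av,\partial_v\Val\rangle$ of the HJB equation. Even for the quadratic cost, and even near the rest state, this term cannot be read as $(v,A\partial_v\Val)$ with a locally bounded second factor.

Finally, the lower bounds on $\Delta\J$ hold for each control separately, and $\Delta\J\le C\int_0^T\|X_1-X_2\|_\X\,dt$. So the estimates for trajectories in Theorem \ref{upper} have optimal constants as well, already for $U=0$. When $\rho_0=0$ we may take $\rho_*=0$, and the pair (V) then has $\varphi_i\equiv0$. Hence the constant $K/\sqrt{32\pi}$ is also optimal for the unforced Navier-Stokes equations in $\Omega$, with trajectories measured in $L^1(0,T;L^2)$.

\begin{thebibliography}{99}
\bibitem{Boyer} F. Boyer, Mathematical study of multi-phase flow under shear through order parameter formulation, \emph{Asymptot. Anal.} 20 (1999), 175--212.
\bibitem{BG} H. Brezis and T. Gallou\"et, Nonlinear Schr\"odinger evolution equations, \emph{Nonlinear Anal.} 4 (1980), 677--681.
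\bibitem{CLe} J.-Y. Chemin and N. Lerner, Flot de champs de vecteurs non lipschitziens et \'equations de Navier-Stokes, \emph{J. Differential Equations} 121 (1995), 314--328.
\bibitem{CL} M. G. Crandall and P.-L. Lions, Viscosity solutions of Hamilton-Jacobi equations in infinite dimensions. IV. Hamiltonians with unbounded linear terms, \emph{J. Funct. Anal.} 90 (1990), 237--283.
\bibitem{DP} S. Dharmatti and M. Perisetti, Viscosity solutions of Hamilton-Jacobi-Bellman equations for optimal control problem of local Cahn-Hilliard-Navier-Stokes system, arXiv:2009.13085.
\bibitem{GG} C. G. Gal and M. Grasselli, Asymptotic behavior of a Cahn-Hilliard-Navier-Stokes system in 2D, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 27 (2010), 401--436.
\bibitem{GM} S. Gautam and M. T. Mohan, A verification theorem for an optimal control problem governed by the convective Brinkman-Forchheimer equations, arXiv:2606.27312.
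\bibitem{Giga} Y. Giga, Analyticity of the semigroup generated by the Stokes operator in $L_r$ spaces, \emph{Math. Z.} 178 (1981), 297--329.
\bibitem{GMT} A. Giorgini, A. Miranville and R. Temam, Uniqueness and regularity for the Navier-Stokes-Cahn-Hilliard system, \emph{SIAM J. Math. Anal.} 51 (2019), 2535--2574; arXiv:1810.11554.
\bibitem{GSS} F. Gozzi, S. S. Sritharan and A. \'Swi\k{e}ch, Viscosity solutions of dynamic-programming equations for the optimal control of the two-dimensional Navier-Stokes equations, \emph{Arch. Ration. Mech. Anal.} 163 (2002), 295--327.
\bibitem{Heywood} J. G. Heywood, On uniqueness questions in the theory of viscous flow, \emph{Acta Math.} 136 (1976), 61--102.
\bibitem{HH} P. C. Hohenberg and B. I. Halperin, Theory of dynamic critical phenomena, \emph{Rev. Modern Phys.} 49 (1977), 435--479.
\bibitem{KS} A. Kiselev and V. \v Sver\'ak, Small scale creation for solutions of the incompressible two-dimensional Euler equation, \emph{Ann. of Math.} 180 (2014), 1205--1220.
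\bibitem{Mosco} U. Mosco, Convergence of convex sets and of solutions of variational inequalities, \emph{Adv. Math.} 3 (1969), 510--585.
\bibitem{Moser} J. Moser, A sharp form of an inequality by N. Trudinger, \emph{Indiana Univ. Math. J.} 20 (1971), 1077--1092.
\bibitem{Sri} S. S. Sritharan, Dynamic programming of the Navier-Stokes equations, \emph{Systems Control Lett.} 16 (1991), 299--307.
\bibitem{Temam} R. Temam, \emph{Navier-Stokes Equations: Theory and Numerical Analysis}, North-Holland, Amsterdam, 1977.
\bibitem{Ukai} S. Ukai, A solution formula for the Stokes equation in $\R^n_+$, \emph{Comm. Pure Appl. Math.} 40 (1987), 611--621.
\end{thebibliography}
\end{document}
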